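\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\chunk}{{\sc Chunk}}
\newcommand{\quota}{{\sc Quota}}
\newcommand{\fillop}{{\sc Fill}}
\newcommand{\claimop}{{\sc Claim}}

\begin{document}

\title{Order-preserving consistent hashing for range-partitioned data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Consistent hashing spreads keys over nodes, moves few keys per update
  and needs no memory of earlier updates, but it scatters consecutive
  keys. The algorithm of Ganesan, Bawa and Garcia-Molina keeps one key
  range per node, but it depends on the update history, treats all
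  nodes as equal and guarantees a max-min load ratio of 4.237. We
  present a randomized range partition that is a function of the
  current keys, the current nodes and fully random hash values only.
  Each node holds one range, whose size is always within a factor
  $1\pm\epsilon$ of its fair share, up to two keys. The cost bounds are
  expectations, for updates chosen independently of the hash values,
  and are not amortized. For equal nodes, a key insertion or deletion
  moves $O(1/\epsilon)$ keys, which is optimal, and a node arrival or
  departure moves $O(1/\epsilon)$ times one node's share. For a fixed
  set of nodes with arbitrary capacities, a key update moves
  $O(\epsilon^{-1}\log\epsilon^{-1})$ keys, whatever the number of
  nodes and the spread of their capacities.
\end{abstract}

\section{Introduction}

A Peer-to-Peer (P2P) system must decide which node stores each key.
Consistent hashing~\cite{KLL} is the usual answer. It balances loads,
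and a small change to the input moves few keys. It is also
\emph{stateless}: the assignment is determined by the current keys and
nodes, whatever the order in which they arrived. Its weakness is that
consecutive keys go to unrelated nodes, so a range query may have to
visit the whole network.

Range partitioning gives each node one interval of keys. Ganesan, Bawa
and Garcia-Molina~\cite{GBG} showed how to keep the ratio between the
maximum and minimum loads at 4.237 with constant amortized data
movement. Chawachat and Fakcharoenphol~\cite{CF} obtained the ratio
7.464 with a simpler, non-recursive algorithm. Both algorithms repair
the previous partition, so their output depends on the history and a
particular update can be expensive. Both also treat all nodes as equal.
The usual way to handle a stronger node is to let it run many virtual
nodes, but then it no longer holds one range.

In this paper, we show that a range partition can be stateless, almost
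perfectly balanced and cheap to update. Let $0<\epsilon\le 1/2$. Our
algorithms always keep every load within a factor $1\pm\epsilon$ of the
node's fair share, up to two keys. With fully random hash values, and
updates that do not depend on them, we prove the following for $m$ keys
and $n$ nodes.

\begin{enumerate}
\item {\bf Equal nodes} (Theorem~\ref{thm:equal}). Each key update moves
  $O(1/\epsilon)$ keys in expectation. Each node arrival or departure
  moves $O(m/(\epsilon n))$ keys in expectation.
\item {\bf Arbitrary capacities} (Theorem~\ref{thm:general}). For any
  fixed set of nodes, each key update moves
  $O(\epsilon^{-1}\log\epsilon^{-1})$ keys in expectation. The bound
  does not depend on $m$, $n$ or the capacities. For constant
  $\epsilon$, constant cost extends to any fixed number of attributes,
  with one box per node (Corollary~\ref{cor:boxes}).
\item {\bf Lower bounds} (Theorem~\ref{thm:lower}). For small $\epsilon$,
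  when $n$ and $m/n$ are at least $1/\epsilon$, every algorithm needs
  $\Omega(1/\epsilon)$ moves per key update. This holds even for equal
  nodes, with amortization and with knowledge of the future. A
  deterministic stateless algorithm cannot have constant cost.
\end{enumerate}

Thus, for key updates, statelessness costs only a constant factor, and
arbitrary capacities cost at most a further factor
$O(\log\epsilon^{-1})$.

\textbf{Overview of the techniques.} For equal nodes, we cut the keys at
random landmarks into blocks that need about $1/\epsilon$ nodes each. A
block can then tolerate a constant number of nodes too many or too few.
This small slack lets us use every node while changing the node counts
of few blocks. Many nodes may trade places, but a trade is much cheaper
than a change of count.

Arbitrary capacities are harder, because there may be unboundedly many
scales of capacity. We can afford neither a constant cost nor an error
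$\epsilon$ at each scale. We let the classes of nodes claim random
blocks in turn, from the largest nodes to the smallest. Most updates
move no cut between classes. When a cut does move, the later classes
take nearly their proper fractions of the disturbed keys, and they have
to correct only the sampling error. This error has square-root size, so
the corrections are summable over all scales.

\textbf{Organization.} Section~\ref{sec:related} reviews related work and
Section~\ref{sec:model} gives the model. Section~\ref{sec:equal} treats
equal nodes and Section~\ref{sec:general} treats the general case.
Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:real} discusses what the results leave open for real
networks.

\section{Related work}
\label{sec:related}

Besides~\cite{GBG,CF}, provable balance for ordered keys was obtained by
Karger and Ruhl~\cite{KR}, whose randomized protocol has a constant
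ratio, and by P-Ring~\cite{PRing}, which has ratio $2+\epsilon$. These
algorithms depend on the history, their costs are amortized, and their
guarantees are for equal nodes.

More is known when the key order may be ignored. Mirrokni, Thorup and
Zadimoghaddam~\cite{MTZ} and Aamand, Knudsen and Thorup~\cite{AKT} add
hard load bounds to consistent hashing. Bender, Kuszmaul, Shi and
Silver~\cite{BKSS} give a history-independent two-choice scheme. Godfrey
and Stoica~\cite{GS} handle unequal capacities with virtual nodes.

Our stateless partitions are strongly history independent in the sense
of Naor and Teague~\cite{NT}. The closest earlier result is due to
Bender, Farach-Colton, Goodrich and Koml\'os~\cite{BFGK}. They maintain
a history-independent partition of an ordered set into groups of size
$\Theta(B)$ at constant expected cost per update. There the number of
groups is free, and the groups are not assigned to given nodes. We need
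exactly one range for each given node, of nearly a prescribed size.
Kuszmaul~\cite{Kus} gives history-independent allocation of intervals of
different sizes. That problem has a fixed address space and leaves part
of it unused, whereas our intervals must cover a changing set of keys.

Several of our tools are known. Cutting at random landmarks is the idea
of content-defined chunking~\cite{LBFS}, and it plays the role of the
partition in~\cite{BFGK}. We choose cut points by min-wise
sampling~\cite{Bro}. Greedy matching by priorities is standard in
history-independent hashing~\cite{NT,BG}. Corollary~\ref{cor:boxes} uses
the layout of divided $k$-d trees~\cite{KO}.

\section{Problem setup, cost model and a continuous formulation}
\label{sec:model}

\subsection{Problem setup}

The system stores a set $S$ of $m$ keys from a countable ordered
universe $U$ on a set $V$ of $n$ nodes. Node $v$ has a capacity
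$c(v)>0$, and its \emph{share} is $s(v)=m\,c(v)/\sum_{w\in V}c(w)$. A
\emph{range partition} gives each node a set of consecutive keys of $S$,
possibly empty. As in~\cite{GBG,CF}, the nodes may appear in any order.
Let $L(v)$ be the number of keys on $v$. The partition is
\emph{$\epsilon$-balanced} if
\[
|L(v)-s(v)|\le\epsilon\,s(v)+2\qquad\mbox{for all }v\in V.
\]
For equal nodes, this gives the imbalance ratio
$(1+\epsilon)/(1-\epsilon)$ in the sense of~\cite{GBG,CF}.

An algorithm is \emph{stateless} if its partition is a function of $S$,
$V$, the capacities and a random seed. The seed supplies independent
random values for all named objects, as fully random hash functions
would. Different operations, and different steps of an algorithm, use
independent parts of the seed.

\subsection{The cost}

We count data movement. The cost of passing from one partition to
another is the number of common keys whose node changes. Our balance
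guarantees hold with probability one. Our cost bounds are expectations
over the seed, for inputs that do not depend on it.

\subsection{A continuous formulation}
\label{sec:lines}

Replace each key by a segment of length one in the lexicographically
ordered space $U\times[0,1)$. A \emph{line} $X$ is a nonempty finite
union of segments of this space, and $|X|$ is its length. Intervals and
distances are taken inside $X$. We shall divide $X$ into one interval
per node. The cost between two divisions is the total length of the
points whose owners differ, where a point outside the line has no owner.
This cost satisfies the triangle inequality.

To return to keys, choose a random point in the segment of each key and
give the key to the owner of that point. A load differs from the length
of its interval by at most two. The expected number of moved keys is at
most the expected continuous cost.

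Suppose that adding a short segment of length $\delta$ to a line has
expected cost at most $\Gamma\delta$. Here ``short'' may depend on the
nodes and on a lower bound for the length of the line. By passing from
$X$ to $X\cup X'$ and then to $X'$ in short steps, we get the bound
$\Gamma|X\sd X'|$ for any two lines. So it suffices to study short
insertions.

We use two devices that make choices stable. First, take a Poisson
process of unit intensity on $(U\times[0,1))\times(0,\infty)$. For a set
$Y$ of positive finite length, let $\first(Y)$ be the location of the
point over $Y$ with the smallest last coordinate. The two choices below
agree whenever $\first(Y\cup Y')$ lies in $Y\cap Y'$, so
\begin{equation}\label{eq:first}
\Pr[\first(Y)\ne\first(Y')]\le|Y\sd Y'|/|Y\cup Y'|.
\end{equation}
Second, for a uniform $u\in[0,1]$, let $\langle x\rangle\in[x,2x)$ be the
least number of the form $2^{j+u}$, $j\in\mathbb{Z}$, that is at least
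$x$. Then
\begin{equation}\label{eq:round}
\Pr[\langle x\rangle\ne\langle x'\rangle]\le|\log_2(x/x')|.
\end{equation}

Throughout, $k=q^2$ for an integer $q$ larger than a suitable absolute
constant. We prove relative errors $O(1/k)$, and finally take
$k=\Theta(1/\epsilon)$. When we compare two runs with the same seed,
primes refer to the second run.

\section{The algorithm for equal nodes}
\label{sec:equal}

\subsection{The Chunk operation}

A \emph{$z$-region} is a finite union of intervals of a line, such that
either its maximal intervals, called \emph{parts}, all have length at
least $z$, or there is only one part. The following procedure cuts it
into \emph{blocks}. It uses independent copies $\first_1,\first_2,\dots$
of $\first$.

\medskip\noindent{\bf Procedure} {\chunk}$(R,z)$
\begin{enumerate}
\item Take Poisson points of rate $1/z$. Such a point is a
  \emph{landmark} if it lies in $R$ at distance at least $z$ from both
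  ends of its part, and no other such point lies within distance $z$ to
  its left.
\item Cut the parts at the landmarks. Call the resulting intervals
  \emph{stretches}.
\item Draw a uniform $u\in[0,1]$. In each stretch, start with $p$ at the
  left end. For $t=1,2,\dots$, while more than $(3+u)z$ of the stretch
  lies to the right of $p$, set $p=\first_t([p+z,p+2z])$ and cut there.
\end{enumerate}
A block is named by the cut point at its left end. The block at the
start of the line has a special name.

\begin{lemma}\label{lem:chunk}
Let $X'$ be $X$ with a segment $I$ of length $\delta\le z$ added. Let $R$
and $R'$ be $z$-regions of $X$ and $X'$.
\begin{enumerate}
\item[(a)] Every block has length in $[z,4z]$, unless the region is one
  part shorter than $z$.
\item[(b)] Suppose that $R'$ is $R$ with $I$ added to one part. If the
  two runs have the same cut points, put $H=\emptyset$. Otherwise there
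  is an interval $H\supseteq I$ with $|H|\ge z$ such that every block of
  either run lies in $H$ or is common to both. Moreover,
  $\E|H|^2=O(\delta z)$, and hence $\E|H|=O(\delta)$.
\item[(c)] Suppose that $R$ and $R'$ agree outside a union $Z\supseteq I$
  of $N$ intervals. There is a union $\hat Z\supseteq Z$ of at most $N$
  intervals, with $\E|\hat Z|\le|Z|+O(Nz)$, such that every block of
  either run lies in $\hat Z$ or is common to both.
\end{enumerate}
\end{lemma}

\begin{proof}
Landmarks are at least $z$ apart, and at least $z$ from the ends of their
part. Step 3 removes between $z$ and $2z$, and leaves more than $z$. This
proves (a).

Consider an interval of length $2z$ away from the ends of its part. It
contains a landmark if its left half has no Poisson point and its right
half has one. These events have constant probability, and they are
independent for disjoint intervals. So the length of the stretch around
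a fixed point, divided by $z$, has an exponential tail.

For (c), a stretch at distance more than $z$ from $Z$ occurs in both
runs and is cut in the same way. Let $\hat Z$ consist of the points
within distance $z$ of $Z$ and all stretches of either run that touch
them. Each interval of $Z$ grows by $O(z)$ in expectation.

For (b), the landmarks can differ in three ways. The segment $I$ may
contain a Poisson point. It may raise the distance between two Poisson
points past $z$. It may raise the distance from a Poisson point to an end
of the part past $z$. These events have total probability $O(\delta/z)$,
and they depend only on the points within distance $z$ of $I$. If the
landmarks differ, let $H$ be the union of the stretches of this part, in
either run, that come within $z$ of $I$. The tail bound, applied to the
more distant points, shows that the contribution to $\E|H|^2$ is
$O(\delta/z)\cdot O(z^2)$.

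Now suppose that the landmarks agree, and let $\ell$ be the length of the
stretch that contains $I$. Step 3 has $O(1+\ell/z)$ rounds there.
Generate its candidate cuts without looking at $u$. While the runs agree,
the next cuts differ with probability at most $2\delta/z$
by~(\ref{eq:first}), and the stopping tests differ with probability at
most $\delta/z$ over $u$. If the runs differ, let $H$ be this stretch.
The contribution is $O(\delta/z)\cdot\E[\ell^2(1+\ell/z)]=O(\delta z)$.
\end{proof}

\subsection{The Quota and Fill operations}

For finite sets with $|P|<|Q|$, the \emph{greedy matching} of $P$ into $Q$
is defined as follows. Each pair in $P\times Q$ has a random label. The
elements of $P$ choose in a fixed order of their names, and each takes
the free element of $Q$ with the smallest label.

The next procedure distributes a set $\mathcal{I}$ of items among named
bins. Bin $B$ has a real quota $x_B\ge1$, and $\sum_Bx_B=|\mathcal{I}|$.

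\medskip\noindent{\bf Procedure} {\quota}$(\mathcal{I},x)$
\begin{enumerate}
\item Draw a uniform $u\in[0,1)$. Give bin $B$ numbered \emph{required}
  slots, $\max\{0,\lfloor x_B+u\rfloor-2\}$ of them, and six numbered
  \emph{spare} slots.
\item Greedily match the required slots into the items.
\item Greedily match the remaining items into the spare slots.
\end{enumerate}
In two runs, a slot is \emph{toggled} if it is occupied in exactly one of
them. It is \emph{swapped} if it is occupied in both, by different items.

\begin{lemma}\label{lem:quota}
Every item is placed, and bin $B$ receives $x_B\pm5$ items. Consider two
inputs with all quotas at most $\mu$, and put
$\Delta=|\mathcal{I}\sd\mathcal{I}'|+\sum_B|x_B-x'_B|$, where a missing
bin has quota zero. In expectation, $O(\Delta)$ slots are toggled and
$O(\mu\Delta)$ slots are swapped.
\end{lemma}

\begin{proof}
Each quota exceeds the number of required slots by an amount in $[1,3)$.
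With $N$ bins, between $N$ and $3N$ items therefore remain for the $6N$
spare slots. This gives the first statement.

Add one element to $P$ or to $Q$ in a greedy matching. From that element
on, the free sets of the two runs differ by exactly one element. A later
chooser acts differently only if this element is its favorite in the
larger free set. Thus the expected number of changed choices is at most
$1+|P|/(|Q|-|P|)$, evaluated for the input with less slack. To compare
$(P,Q)$ with $(P',Q')$, make single changes through
$(P\cap P',Q\cup Q')$. Along the way, $|P|/(|Q|-|P|)$ never exceeds the
larger of its two end values.

In step 2 this ratio is at most $\mu$. The expected number of single
changes is at most $\Delta$, by the choice of $u$. So $O(\mu\Delta)$
required slots are swapped, $O(\Delta)$ are toggled, and the sets of
remaining items differ in $O(\Delta)$ elements. In step 3 the ratio is at
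most one, and the sets of spare slots differ in at most $6\Delta$
elements. So $O(\Delta)$ spare slots change.
\end{proof}

Consider disjoint named intervals, called \emph{pieces}, with union $A$.
They are \emph{regular} for $n$ nodes if every piece $B$ has
$n|B|/|A|\le64k$, and also $n|B|/|A|\ge k/64$ unless $B$ is the only
piece. The \emph{distance} between two collections of pieces is
$D=\sum_B|B\sd B'|$. The sum is over names, and a missing piece is empty.

For equal nodes, the operation {\fillop} runs {\quota} with the nodes as
items, the pieces as bins and $x_B=n|B|/|A|$. It then divides each piece
equally among its nodes, in the order of their slots.

\begin{lemma}\label{lem:fill}
On regular pieces, {\fillop} gives every node the length
$(1\pm O(1/k))|A|/n$. Consider two regular inputs at distance $D$, whose
total lengths are within a factor of two and whose node sets differ in
$\nu\in\{0,1\}$ nodes. The expected cost between them is
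$O(k(D+\nu|A|/n))$.
\end{lemma}

\begin{proof}
With one piece the division is exact. Otherwise $x_B\ge k/64$, and the
first statement follows from Lemma~\ref{lem:quota}.

Put $s=|A|/n$. In Lemma~\ref{lem:quota} we have $\Delta=O(D/s+\nu)$ and
$\mu=64k$. For a toggled slot we pay for its whole piece, which is
$O(ks)$. For a swapped slot we pay $O(s)$. In a piece with no toggled
slot, each of the $O(k)$ boundaries between slots is passed by points of
total length $O(|B\sd B'|)$. The sum is $O(ks\Delta+kD)$.
\end{proof}

\subsection{The imbalance and the cost for equal nodes}

\begin{theorem}\label{thm:equal}
For equal capacities and $0<\epsilon\le1/2$, there is a stateless
algorithm whose range partition is always $\epsilon$-balanced. Replacing
$S$ by $S'$ has expected cost $O(|S\sd S'|/\epsilon)$. Adding or removing
one node has expected cost $O(m/(\epsilon n))$.
\end{theorem}

\begin{proof}
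Put $z=\langle k|X|/n\rangle$, run {\chunk}$(X,z)$, and apply {\fillop} to
the blocks. The blocks are regular by Lemma~\ref{lem:chunk}(a), so
Lemma~\ref{lem:fill} gives the balance.

Add a short segment of length $\delta$. By~(\ref{eq:round}), $z$ changes
with probability $O(\delta/|X|)$, and then we pay for the whole line.
Otherwise $D\le\delta+2|H|$ by Lemma~\ref{lem:chunk}(b), and the expected
cost is $O(k\delta)$.

Add or remove a node. Now $z$ changes with probability $O(1/n)$.
Otherwise the blocks stay the same, and the expected cost is
$O(k|X|/n)$. Section~\ref{sec:lines} turns these bounds into the stated
ones.
\end{proof}

\section{The algorithm for the general case}
\label{sec:general}

In this section, the nodes and their capacities are arbitrary but fixed.
A \emph{class} consists of the nodes with capacities in $[2^j,2^{j+1})$.
Two classes are in the same \emph{family} if their indices $j$ agree
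modulo $\lceil3\log_2k\rceil$. We first extend {\fillop} to one class, and
then show how the classes of one family share a line.

\subsection{The Fill operation for one class}

Exchanging two nodes of different capacities shifts all boundaries in a
piece, so swaps are no longer cheap. We therefore place most nodes in
large units, which seldom move, and make the fine adjustments with nodes
of nearly equal capacity.

\begin{lemma}\label{lem:wfill}
Fix $n$ nodes with capacities in $[c,2c)$. Regular pieces can be divided
statelessly so that each node gets one interval, of length within a
factor $1\pm O(1/k)$ of its proportional share of $|A|$. The expected
cost between two regular inputs at distance $D$, with total lengths
within a factor of two, is $O(kD)$.
\end{lemma}

\begin{proof}
If $n<k/64$, there is one piece, and we divide it proportionally in a
fixed order. Assume that $n\ge k/64$, and put $\beta_B=|B|/|A|$. Recall
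that $k=q^2$.

Let $P=\lceil Cn/q\rceil$ for a large constant $C$. In the order of
capacities there are $\Omega(q)$ disjoint groups of $P$ consecutive
nodes. In one of them, the \emph{pool}, the capacities differ by
$O(c/q)$. Deal the other nodes cyclically, in decreasing order of
capacity, into $M=\lceil(n-P)/q\rceil$ \emph{units}. The capacities of
the units differ by at most $2c$, and their mean is at most $2qc$.

First run {\quota} on the units, with quotas $M\beta_B=\Theta(q)$. Piece
$B$ receives the fraction $\beta_B$ of the capacity of all units, up to
an error $O(qc)$ whose constant does not depend on $C$. Let $r_B$ be the
capacity that $B$ still lacks from the fraction $\beta_B$ of the whole
class. The $r_B$ sum to the capacity of the pool. The fraction $\beta_B$
of that capacity is at least $Cqc/64$. So for large $C$, every $r_B$ is
positive and $\Theta(qc)$.

Next run {\quota} on the pool, with quotas proportional to the $r_B$.
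These quotas are $\Theta(q)$. Piece $B$ receives the capacity $r_B$ up to
an error $O(c)+O(q)\cdot O(c/q)=O(c)$. Its total capacity is
$\Theta(kc)$, so the relative error is $O(1/k)$. Divide each piece in
proportion to the capacities, taking the units and then the pool nodes
in the order of their slots.

For the cost, put $s=|A|/n$ and $\Delta=D/s$. We have
$n\sum_B|\beta_B-\beta'_B|=O(\Delta)$. By Lemma~\ref{lem:quota}, the first
run has $O(\Delta/q)$ toggles and $O(\Delta)$ swaps in expectation. A
toggle changes the capacity of a piece by $O(qc)$ and a swap changes it
by $O(c)$. Hence $\E\sum_B|r_B-r'_B|=O(c\Delta)$, and the second run has
$O(\Delta)$ toggles and $O(q\Delta)$ swaps.

For each toggle, and for each swap of units, we pay $O(ks)$ for the whole
piece. A swap of pool nodes replaces one node and shifts $O(k)$
boundaries by $O(s/q)$ each, so it costs $O(qs)$. As in
Lemma~\ref{lem:fill}, changes to the pieces themselves cost $O(kD)$. The
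total is $O(ks\Delta+kD)=O(kD)$.
\end{proof}

\subsection{The Claim operation}

Consider one family with a line $X$ of its own. Number its nonempty
classes $1,\dots,K$ by decreasing capacity. Scale the capacities so that
they sum to one, and let those of class $i$ lie in $[c_i,2c_i)$. Then
$c_{i+1}\le c_i/k^3$.

Put $s_i=c_i|X|$. Let $W_i\ge s_i$ be the total share of class $i$ in
$|X|$, and put
\[
F_i=W_i+\dots+W_K,\qquad f_i=W_i/F_i,\qquad \phi_i=1-f_i=F_{i+1}/F_i .
\]
With $\zeta=\langle k|X|\rangle$, define
\[
z_i=\zeta c_i,\qquad y_i=\zeta\min\{c_i,\,F_{i+1}/|X|\}/k^2 .
\]
These lengths depend on $X$ only through $\zeta$. Up to a factor in
$[1,2)$, they equal $ks_i$ and $\min\{s_i,F_{i+1}\}/k$.

Start with $R_1=X$. At step $i$, class $i$ takes a set $A_i$ from the
unclaimed region $R_i$ and leaves $R_{i+1}=R_i\setminus A_i$. Define the
error $e_i$ by $|R_i|=(1+e_i)F_i$.

To \emph{trim} a block by $\lambda$, let $Y$ be the set of its points at
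distance between $\lambda+y_i$ and $\lambda+2y_i$ from one end. Cut at
$\first(Y)$ and give up that end. One fair coin per step decides whether
left ends or right ends are used.

\medskip\noindent{\bf Procedure} {\claimop}$(i)$
\begin{enumerate}
\item Run {\chunk}$(R_i,z_i)$. Sort the blocks as $B_1,B_2,\dots$ by
  independent uniform labels in $[0,1]$, attached to their names. If
  $i=K$, take all blocks as pieces and go to step 5.
\item Put $a_i=W_i(1+(1+\phi_i)e_i)$ and draw a uniform $u\in[0,1]$. Let
  $J$ be the least index with $|B_1|+\dots+|B_J|\ge a_i+uz_i/8$, or the
  last index if there is none. Put $g=|B_1|+\dots+|B_J|-a_i$.
\item If $J=1$ or $F_{i+1}<s_i$, trim $B_J$ by $g$. Otherwise trim $B_J$
  by $\lambda=\min\{g,|B_J|-z_i/8\}$ and trim $B_{J-1}$ by $g-\lambda$.
\item The pieces are what remains of $B_1,\dots,B_J$. They keep their
  names.
\item Divide the pieces among class $i$ by Lemma~\ref{lem:wfill}.
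\end{enumerate}
Trimming two blocks prevents a piece that is too short to divide
accurately. The target $a_i$ makes class $i$ absorb more than its
proportion of the error, since
\begin{equation}\label{eq:rest}
|R_i|-a_i=F_{i+1}(1+\phi_ie_i).
\end{equation}

\subsection{Analysis of the imbalance for the general case}

\begin{lemma}\label{lem:balance}
At every step, $R_i$ is a $z_i$-region and $0\le e_i=O(1/k)$. The pieces
of class $i$ are regular, and $|A_i|=(1\pm O(1/k))W_i$.
\end{lemma}

\begin{proof}
We use induction on $i$, starting from $e_1=0$. By~(\ref{eq:rest}),
$g\ge0$. The trims give up between $g$ and $g+4y_i$. Hence
$|A_i|\in[a_i-4y_i,a_i]$, which is $(1\pm O(1/k))W_i$, and
\begin{equation}\label{eq:error}
e_{i+1}=\phi_ie_i+\rho_i/F_{i+1},\qquad 0\le\rho_i\le4y_i .
\end{equation}
Unrolling this gives
\[
0\le e_{i+1}\le\frac8k\sum_{j\le i}
\min\Bigl\{1,\frac{s_j}{F_{j+1}}\Bigr\}\frac{F_{i+1}}{F_{j+1}} .
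\]
Every term is at most one. A term with $s_j\le F_{i+1}$ is at most
$s_j/F_{i+1}$. A term with $s_{j+1}>F_{i+1}$ is at most
$F_{i+1}/s_{j+1}$. Both kinds are dominated by geometric series, and at
most one term is of neither kind. So $e_{i+1}=O(1/k)$, with a constant
independent of $i$.

Suppose that $F_{i+1}<s_i$. Then $|R_i|-a_i<2s_i\le2z_i/k$, so all blocks
are used and only one is trimmed. Thus $R_{i+1}$ has one part. If there
are several pieces, each is longer than $z_i/2$.

Suppose that $F_{i+1}\ge s_i$. Every part of $R_{i+1}$ has length at least
$y_i=z_i/k^2\ge z_{i+1}$. If $J\ge2$, then $g<|B_J|+z_i/8$. So $B_{J-1}$
is trimmed by less than $z_i/4$, and every piece has length at least
$z_i/8-2y_i\ge z_i/16$.

In both cases, $a_i>2y_i$ shows that the trim is also possible when
$J=1$. All pieces have length at most $4z_i$. Finally, $|A_i|$ divided by
the number of nodes in the class lies in $[s_i/2,4s_i]$. These bounds
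give regularity. For $i=K$ they follow directly from
Lemma~\ref{lem:chunk}(a).
\end{proof}

\subsection{Cost of the algorithm in the general case}

\subsubsection{Overview of the analysis}

We compare the runs on $X$ and $X'=X\cup I$, where $I$ is a segment whose
length $\delta$ is small compared with all positive $y_i$ and $z_i$. We
condition on the same value of $\zeta$ in both runs. The numbers $f_i$,
$\phi_i$, $y_i$ and $z_i$ are then the same in both.

Lemma~\ref{lem:spread} shows that a disagreement between the runs grows
by only a constant factor over all later steps together.
Lemma~\ref{lem:survive} shows that $I$ has few chances to start a
disagreement before some class claims it. Lemma~\ref{lem:family} combines
the two facts.

\subsubsection{The spread of a disagreement}

We use the following standard bound. For independent uniform labels $u_B$
in $[0,1]$,
\begin{equation}\label{eq:dkw}
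\E\sup_\theta\Bigl|\sum_B|B|\,(\mathbf{1}[u_B\le\theta]-\theta)\Bigr|
\le4\Bigl(\sum_B|B|^2\Bigr)^{1/2}.
\end{equation}
Indeed, symmetrization bounds the left side by twice the expected
maximum absolute partial sum of the $|B|$, sorted by label and given
independent random signs. Doob's $L^2$ inequality then
gives~(\ref{eq:dkw}).

\begin{lemma}\label{lem:spread}
Condition on the steps before $i$. Suppose that $R_i$ and $R'_i$ agree
outside a union $Z\supseteq I$ of $N$ intervals. Then the expected cost
in classes $i,\dots,K$ is $O(k(|Z|+Nz_i))$.
\end{lemma}

\begin{proof}
We build sets $Z=Z_i\subseteq Z_{i+1}\subseteq\dots\subseteq Z_{K+1}$,
where $Z_j$ is a union of at most $N_j$ intervals outside which $R_j$ and
$R'_j$ agree. At step $j$, Lemma~\ref{lem:chunk}(c) enlarges $Z_j$ to
$\hat Z_j$. Call the blocks outside $\hat Z_j$ \emph{common}. Let
$Z_{j+1}$ be $\hat Z_j$ together with the common blocks that the two runs
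treat differently, and let $d_j$ be the total length of these blocks. We
may take $N_{j+1}=N_j+d_j/z_j+1$.

We bound $d_j$. Let $G$ be the total length of the common blocks. Lay out
all blocks of the first run by label, and let $T$ be the length taken by
common blocks within the prefix of length $a_j$. For $j=K$ we use
$a_K=|R_K|$. Define $T'$ in the same way. Apart from blocks within
$O(z_j)$ of the end of this prefix, a block is taken whole if it is in
the prefix and is left whole otherwise. The common blocks have the same
order in both runs. Hence
\[
d_j\le|T-T'|+O(z_j).
\]

Let $Q=|R_j|-G\le|\hat Z_j|$ be the length of the other blocks of the
first run, and let $\theta$ be the label of the block in which the prefix
ends. Write $\xi$ and $\xi_Q$ for the suprema in~(\ref{eq:dkw}) over all
blocks and over these other blocks. Then
$\bigl|a_j-\theta|R_j|\bigr|\le\xi$ and $|(a_j-T)-\theta Q|\le\xi_Q$.
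Therefore
\[
\Bigl|T-\frac{a_j}{|R_j|}G\Bigr|\le\xi_Q+\frac{Q}{|R_j|}\,\xi .
\]
Blocks have length at most $4z_j$. So, given the blocks, the expectation
of the right side is $O(\sqrt{z_jQ})$. The same argument applies to
$T'$.

It remains to compare the two fractions. We have
\[
\frac{a_j}{|R_j|}=f_j\,\frac{1+(1+\phi_j)e_j}{1+e_j},
\]
whose derivative in $e_j$ lies in $[0,f_j]$. Since $G\le2F_j$, the
difference contributes at most $2W_j|e_j-e'_j|$. We have
$|e_i-e'_i|\le3|Z|/F_i$, so~(\ref{eq:error}) gives
\[
|e_j-e'_j|\le\eta_j:=\frac{3|Z|}{F_i}+\sum_{i\le l<j}\frac{4y_l}{F_{l+1}} .
\]
By exchanging the order of summation,
\[
\sum_{j\ge i}W_j\eta_j=3|Z|+4\sum_{l\ge i}y_l=O(|Z|+z_i).
\]
Altogether,
\[
\E d_j=O\Bigl(\sqrt{z_j\,\E|\hat Z_j|}+z_j+W_j\eta_j\Bigr).
\]

Put $\Psi_j=\E[\,|Z_j|+Cz_jN_j\,]$, where $C$ is twice the constant in
Lemma~\ref{lem:chunk}(c) and $z_{K+1}=0$. Since $z_{j+1}\le z_j/2$, the
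decrease of the second term pays for the enlargement to $\hat Z_j$. Thus
\[
\Psi_{j+1}\le\Psi_j+O\bigl(\sqrt{z_j\Psi_j}+z_j+W_j\eta_j\bigr).
\]
Let $\Psi=\max_j\Psi_j$. The $z_j$ decrease geometrically, so summing
gives $\Psi\le\Psi_i+O(\sqrt{z_i\Psi}+z_i+|Z|)$. It follows that
$\Psi=O(|Z|+Nz_i)$.

Every piece of classes $i,\dots,K$ that differs between the runs lies in
$Z_{K+1}$. Within one run the pieces are disjoint. So the distances $D$
of these classes sum to at most $2|Z_{K+1}|$, and Lemma~\ref{lem:wfill}
completes the proof.
\end{proof}

\subsubsection{The first disagreement}

Put $w_i=\min\{1,(W_i+z_i)/F_i\}$. Up to a constant, this will bound the
probability that a given block matters at step $i$.

\begin{lemma}\label{lem:survive}
For every fixed point $p$ of the line, $\sum_iw_i\Pr[p\in R_i]=O(1)$.
\end{lemma}

\begin{proof}
Condition on the steps before $i$, with $p\in R_i$, and on the blocks of
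step $i$. The block of $p$ has a uniformly random position in the order.
Class $K$ always claims $p$, so let $i<K$.

Call class $i$ \emph{heavy} if $W_i\ge40z_i$. A heavy class takes at least
the first $W_i/(5z_i)$ blocks whole, out of at most $2F_i/z_i$. So it
claims $p$ with probability at least $f_i/10$.

Suppose that class $i$ is not heavy and $f_i\ge0.9$. There are $O(1)$
blocks, and the class keeps more than half of the first one. With
constant probability the block of $p$ is first and the coin puts $p$ in
the kept half. Thus any class with $f_i\ge0.9$ claims $p$ with constant
probability.

Divide the steps into phases. A phase that starts at step $i$ contains
all $j\ge i$ with $F_j>F_i/100$. We have
$\sum_{j>i}z_j=O(s_i/k^2)=O(F_i/k^2)$, so the $w_j$ of a phase sum to
$O(1)$.

If $f_i\ge0.9$, the phase claims $p$ with constant probability. Otherwise
its classes $j>i$ have total share at least $0.09F_i$. Those that are not
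heavy account for at most $40\sum_{j>i}z_j\le0.01F_i$. So the $f_j$ of the
heavy ones sum to at least $0.08$, and again the phase claims $p$ with
constant probability. Hence $p$ reaches $O(1)$ phases in expectation.
\end{proof}

\begin{lemma}\label{lem:family}
For one family, the expected cost between any two lines is
$O(k|X\sd X'|)$.
\end{lemma}

\begin{proof}
It suffices to consider the insertion of $I$. By~(\ref{eq:round}), a
change of $\zeta$ contributes $O(\delta)$, so assume that $\zeta$ is
unchanged.

Call a step \emph{calm} if all earlier steps are calm and its pieces have
the same names and the same end cuts in both runs. Among the calm steps,
at most one piece changes, by gaining $I$. They therefore cost
$O(k\delta)$ in total. We charge all other cost to the first step that is
not calm.

Condition on the steps before $i$, and suppose that they are calm. Let
$\chi=1$ if $R'_i=R_i\cup I$, and $\chi=0$ if $R'_i=R_i$. We claim that
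the expected charge to step $i$ is
\begin{equation}\label{eq:charge}
O\bigl(k\delta\,(\chi w_i+W_i/|X|)\bigr).
\end{equation}
The lemma follows by summing over $i$ and applying
Lemma~\ref{lem:survive} to a point of $I$ in the second run. For $i=K$
we have $w_K=1$, and~(\ref{eq:charge}) follows from
Lemmas~\ref{lem:chunk}(b) and~\ref{lem:wfill}. Let $i<K$.

Since $a_i=(1-\phi_i^2)|R_i|-\phi_iW_i$, we have
\begin{equation}\label{eq:target}
|a_i-a'_i|\le\delta\,(2\chi f_i+W_i/|X|).
\end{equation}
Call the first $\lceil2W_i/z_i\rceil+2$ blocks of a run \emph{early}. Only
early blocks can be claimed. Each run has at least $F_i/(4z_i)$ blocks,
so a given block is early with probability $O(w_i)$. Let $H$ be as in
Lemma~\ref{lem:chunk}(b), with $H=\emptyset$ if $\chi=0$. There are two
cases.

\textbf{Case 1:} A block inside $H$ is early in one of the runs. Given
the blocks, this has probability $O(w_i|H|/z_i)$. Define $T$ and $T'$ for
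the blocks outside $H$ as in Lemma~\ref{lem:spread}. Then
$|T-T'|\le|a_i-a'_i|+|H|$. So the pieces of the two runs agree outside
$O(|H|/z_i)$ intervals of total length $O(|H|)$. By
Lemmas~\ref{lem:wfill} and~\ref{lem:spread}, the expected charge is then
$O(k|H|)$. This case contributes
\[
O(kw_i\,\E|H|^2/z_i)=O(k\delta\chi w_i).
\]

\textbf{Case 2:} Otherwise, the early blocks have the same names, order
and end cuts in both runs. Let $\Delta$ be $|a_i-a'_i|$, plus $\delta$ if
$I$ lies in an early block. By~(\ref{eq:target}),
$\E\Delta=O(\delta(\chi w_i+W_i/|X|))$. It suffices to show that, given
the blocks and their order, the expected charge is $O(k\Delta)$.

\textbf{Sub case 2.1:} $J\ne J'$. The prefix sums of the early blocks,
minus the target, differ between the runs by at most $\Delta$.
Consecutive sums are at least $z_i$ apart. So this sub case has
probability $O(\Delta/z_i)$ over $u$. The runs then agree outside $I$ and
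$O(1)$ blocks. By Lemmas~\ref{lem:wfill} and~\ref{lem:spread}, the
expected charge is then $O(kz_i)$.

\textbf{Sub case 2.2:} $J=J'$. The same blocks are trimmed, since the test
$F_{i+1}<s_i$ does not depend on the line. The sets $Y$ used for the
trims have length $y_i$ and differ by $O(\Delta)$. By~(\ref{eq:first}),
the step fails to be calm with probability $O(\Delta/y_i)$. The runs then
agree outside $I$ and two intervals of length $O(y_i)$, so class $i$
costs $O(ky_i)$. If $F_{i+1}\ge s_i$, then $z_{i+1}\le y_i$, and the later
classes cost $O(ky_i)$ by Lemma~\ref{lem:spread}. If $F_{i+1}<s_i$, the
later classes hold a total length of only $O(F_{i+1})=O(ky_i)$, and we
pay for all of it.

Each sub case contributes $O(k\Delta)$, which proves~(\ref{eq:charge}).
\end{proof}

\subsubsection{The final bounds}

\begin{theorem}\label{thm:general}
For every fixed set of nodes with arbitrary positive capacities and every
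$0<\epsilon\le1/2$, there is a stateless algorithm whose range partition
is always $\epsilon$-balanced. Replacing $S$ by $S'$ has expected cost
\[
O\Bigl(\frac{|S\sd S'|}{\epsilon}\,
\min\Bigl\{\log\frac1\epsilon,\ 1+\log\frac{\max_vc(v)}{\min_vc(v)}\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $h$ be the number of nonempty families. It is at most a constant
times the minimum in the statement. Cut the line into $h$ intervals, in a
fixed order and exactly in proportion to the capacities of the families.
In each interval, run {\claimop} for the classes of its family.
Lemmas~\ref{lem:wfill} and~\ref{lem:balance} give the balance.

Adding a segment of length $\delta$ changes the line of each family by at
most $3\delta$. By Lemma~\ref{lem:family}, the expected cost is
$O(hk\delta)$. Section~\ref{sec:lines} completes the proof.
\end{proof}

\begin{corollary}\label{cor:boxes}
Fix $d$ and $\epsilon$. Suppose that keys have $d$ attributes, with no
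ties in any attribute. For every fixed set of $n$ nodes with arbitrary
capacities, there is a stateless partition into one box per node with
$|L(v)-s(v)|\le\epsilon s(v)+O(1)$. Every hyperplane orthogonal to an axis
meets $O(n^{1-1/d})$ boxes, and a key update has constant expected cost.
\end{corollary}

\begin{proof}
Put the nodes at the leaves of a fixed tree with $d$ levels of branching
and at most $\lceil n^{1/d}\rceil$ children per vertex. The capacity of a
vertex is the total capacity below it. At level $j$, divide the keys of
each vertex among its children by attribute $j$. Use
Theorem~\ref{thm:general} with error $\epsilon/(2d)$ and an independent
seed. The errors compound to at most $\epsilon$. A moved key is one
deletion and one insertion at the next level, so each level multiplies
the expected number of changes by a constant. A hyperplane orthogonal to
axis $j$ enters only one child of each vertex at level $j$.
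\end{proof}

\section{Lower bounds}
\label{sec:lower}

The following two simple bounds concern equal nodes and a sufficiently
large universe. The second uses the observation from~\cite{GBG} that
balancing is expensive if nodes are never reordered.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/200$, and let $n$ and $L=m/n$ be at least $1/\epsilon$.
For any algorithm that keeps an $\epsilon$-balanced range partition:
\begin{enumerate}
\item[(a)] on one fixed sequence of key updates, the amortized cost is
  $\Omega(1/\epsilon)$;
\item[(b)] if the algorithm is deterministic and stateless, then on some
  sequence of key updates every update costs $\Omega(\min\{n,L\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), obtain $S'$ from $S$ by deleting the $\lfloor L/2\rfloor$ smallest
keys and inserting as many keys just after the median. Take any balanced
partitions of $S$ and $S'$. All loads are within $3\epsilon L$ of $L$.

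For $2\le j\le1/(100\epsilon)$, consider the $2j-1$ ranges of the first
partition centered at the range of the median. Their total size is within
$0.06L$ of a multiple of $L$. With the inserted keys, it is at least
$0.43L$ away from every multiple of $L$. Suppose that both ends of this
interval were within $L/10$ keys of boundaries of the second partition.
At most $2j+1$ ranges lie between those boundaries. The size would then
be within $0.09L+0.2L$ of a multiple of $L$, a contradiction.

So at one end, $\lfloor L/10\rfloor$ keys on each side were on two
different nodes and are now on one node. At least $\lfloor L/10\rfloor$ of
them moved. These sets are disjoint for different $j$. Hence at most $L$
updates cost $\Omega(L/\epsilon)$, and we can alternate between $S$ and
$S'$.

For (b), alternately insert a new largest key and delete the smallest
key. Suppose that every update moves fewer than $L/2$ keys. Then each
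node keeps a key across each update. So the order of the nodes never
changes, and no key jumps over a node. Each key travels from the last
node to the first, and thus moves at least $n-1$ times. Hence some update
costs $\Omega(n)$. In either case, some update costs
$\Omega(\min\{n,L\})$. A deterministic stateless algorithm pays this amount
each time that update is undone or repeated.
\end{proof}

\section{The cost in real networks}
\label{sec:real}

Our theorems measure data movement, which is also the cost in the main
analyses of~\cite{GBG,CF}. Those papers use global information about the
extreme loads. Our algorithms also use global information, such as the
number of keys and the lengths of the blocks. We have not bounded the
messages or the computation needed to maintain it, and we assume fully
random hash values.

Statelessness does remove one difficulty of a distributed
implementation. The partition after a batch of updates does not depend on
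their order, and the expected cost of moving directly to it is bounded in
terms of their net effect.

Two questions remain within our cost model. The first is whether the
logarithmic factor in Theorem~\ref{thm:general} is necessary. The second
concerns arrivals and departures of nodes, which we handle only for equal
capacities. We do not know whether, for constant $\epsilon$, a stateless
partition can absorb a node of arbitrary capacity at a cost proportional
to its share.

\end{document}
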